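# Hardness of constructing decision trees with independent continuous predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree of small risk is usually sought by greedy cuts or by a Metropolis–Hastings search. If the predictors are independent fair bits, a nearly optimal tree can be found in quasi-polynomial time. We prove that this is impossible for independent continuous predictors, unless NP has randomized quasi-polynomial algorithms. Let the predictors be uniform on $[0,1]^d$, where $d$ is part of the input, and let the target be a known function of them. Suppose that some tree with $s$ leaves has misclassification rate $o(1)$. It is still hard to find a tree whose rate is noticeably below $1/2$, even with $s\,2^{(\log s)^{1-\delta}}$ leaves, for any fixed $0<\delta<1$. Under the same assumption, no quasi-polynomial algorithm approximates the penalized risk, or samples the corresponding Gibbs distribution at inverse temperature $s^{1+o(1)}$.

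**Key Words and Phrases:** Decision trees, continuous predictors, hardness of approximation, Metropolis–Hastings algorithm

## 1. Introduction

In a binary classification problem we predict $Y\in\{0,1\}$ from a vector $\mathbf X=(X_1,\dots,X_d)$. The CART method [6] does this with a tree $T$, judged by a risk $R(T)$ and by the number $\ell(T)$ of its leaves:

$$R(T)+\alpha\ell(T)\to\min .$$

Greedy cuts can miss the minimum. Following Chipman et al. [7], Krasznahorkay [14] proposed a Metropolis–Hastings search for it, treated continuous predictors with a known distribution, and asked for the mixing rates. We study the underlying question: can any method find a nearly optimal tree quickly when the predictors are independent and uniform?

Finding optimal trees is hard for arbitrary data [10], also approximately [9], and also when the target can be evaluated at any point [12, 13]. These results use specially built distributions with strongly dependent predictors. Sieling's inapproximability theorem [19] requires the tree to be correct everywhere.

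For independent fair bits the problem is much easier. Dynamic programming finds the best tree with $s$ leaves, up to an additive error $\varepsilon$, in time $d^{O(\log(s/\varepsilon))}$ [16]. If the target can be evaluated, almost polynomial time suffices for fixed $\varepsilon$ [3]. The statistical query lower bound of [5] is only quasi-polynomial. For real-valued predictors, guarantees are known for monotone targets and balanced trees [4]. The recent analysis of greedy trees on Boolean product spaces [20] names continuous predictors as an open direction.

We show that the quasi-polynomial algorithms have no analogue on the solid cube, under the following assumption.

**(A)** 3SAT has no randomized algorithm running in quasi-polynomial time, that is, in time $\exp((\log n)^{O(1)})$ on inputs of length $n$.

Under (A), quasi-polynomial time does not suffice to distinguish a target that $s$ leaves predict almost perfectly from a target that $s\,2^{(\log s)^{1-\delta}}$ leaves predict hardly better than a coin. The dimension in our examples grows with $s$.

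The source of the hardness is that a continuous predictor can be cut repeatedly near the end of its range. Such cuts remove almost no mass, so one branch of the tree can store a long proof in their positions. The thin slab between two successive cuts sees both positions, and we use it to verify one step of the proof.

Section 2 fixes the notation. Section 3 introduces a game that tests a graph colouring. Section 4 encodes the game by thin cuts, and Section 5 turns its value into the entropy of a tree. The main theorem is stated and proved in Section 6, and Section 7 applies it to stochastic search.

## 2. Decision trees

Throughout, $\mathbf X$ is uniform on $[0,1]^d$, $\mu$ denotes probability, and $\log$ has base 2.

**Definition 2.1.** A *decision tree* is a finite binary tree whose inner nodes carry pairs $(j,a)$. A point goes to the left if $x_j<a$, and to the right otherwise. We identify each node with the box of points that reach it.

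For a leaf $B$ put $\pi_B=\mathbb P(Y=1\mid\mathbf X\in B)$. Let $\varphi$ be continuous, concave and symmetric on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1/2)=1$. After scaling, this covers misclassification, the Gini index and entropy. Define

$$R(T)=\sum_B\varphi(\pi_B)\mu(B),\qquad R_\alpha(T)=R(T)+\alpha\ell(T),$$

$$\operatorname{err}(T)=\sum_B\min(\pi_B,1-\pi_B)\mu(B).$$

By concavity,

$$2\operatorname{err}(T)\le R(T)\le\varphi(\operatorname{err}(T)).\tag{1}$$

**Definition 2.2.** A *grid* is a product of finitely many finite ordered probability spaces. A *box* is a product of intervals. A *grid tree* cuts only between consecutive values of a coordinate.

A grid is realized in the cube by dividing each axis into consecutive intervals of the prescribed lengths.

**Lemma 2.1.** *If $Y$ is a function of the grid point, then every tree can be replaced by a grid tree with no more leaves and no larger error.*

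*Proof.* Choose independently a uniform point in every interval of every axis. Before applying the tree, replace each coordinate by the point chosen in its interval. The replacement is monotone, so the result is a grid tree. The image of a fixed grid point is uniform in its cell. Hence the original predictions have the same error on average, and some choice is at least as good. ∎

We regard a partition of a grid, and in particular a tree, as a random variable, and write $H$ for entropy. For a tree $T$, a partition $c$ and a random grid point $\xi$,

$$H(T\mid c)=\mathbb E\log\frac{\mu(c(\xi))}{\mu(c(\xi)\cap T(\xi))}.\tag{2}$$

The integrand is nonnegative and cannot decrease when $T$ is refined.

## 3. A game with public coins

We use the following consequence of the PCP theorem [2], due to Petrank [18].

**Theorem 3.1.** *There are a constant $0<\varepsilon_0<1$ and a polynomial-time map from 3SAT formulas to graphs with the following properties. A satisfiable formula gives a 3-colourable graph. An unsatisfiable formula gives a graph in which every 3-colouring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.*

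Call these graphs *good* and *bad*. For a formula of length $n$, add isolated vertices so that the vertex set is $\{0,1\}^D$, with $\log n\le D=O(\log n)$. Let $N$ be the number of edges. Let $\mathbb F$ be the smallest field of characteristic two with at least $(4D/\varepsilon_0)^2$ elements. Three of its elements serve as colours. Put $r=D+1$.

In the game, an edge $\sigma$ and coins $z=(z_1,\dots,z_D)\in\mathbb F^D$ are chosen uniformly and independently. A *strategy* consists of messages

$$q_t=q_t(\sigma,z_1,\dots,z_{t-1})\in\mathbb F^4,\qquad 1\le t\le r,$$

and an announcement $o(z)\in\mathbb F^4$, which may not depend on $\sigma$.

For $t\le D$, the message $q_t$ is read as a pair $m_t=(m_t^0,m_t^1)$ for each endpoint $v=(v_1,\dots,v_D)$ of $\sigma$. The *hash values* of this endpoint are

$$h_0=m_1^{v_1},\qquad h_t=m_t^0+z_tm_t^1\quad(1\le t\le D).$$

There are $r+1$ checks.

- Check $0$: the values $h_0$ of the two endpoints are different colours.
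- Check $t$, for $1\le t<D$: $m_{t+1}^{v_{t+1}}=h_t$ at both endpoints.
- Check $D$: the first entry of $q_r$ equals $h_D$ at both endpoints.
- Check $r$: $q_r=o(z)$.

The messages form a path in a hash tree, as in Merkle [17] and Kilian [11]. Each hash function is drawn after its arguments are fixed, as in the sum-check protocol [15]. The use of many rounds is essential: one-round two-player games with independent questions can be approximated in quasi-polynomial time [1].

**Lemma 3.1.** *For a good graph, some strategy always passes every check. For a bad graph, every strategy fails at least $\varepsilon_0/4$ checks in expectation.*

*Proof.* Given a proper colouring $G_0$, define

$$G_t(v_{>t})=G_{t-1}(0,v_{>t})+z_tG_{t-1}(1,v_{>t}).$$

The choices $m_t^i=G_{t-1}(i,v_{>t})$ and $q_r=o=(G_D,0,0,0)$ pass every check.

Now take any strategy, and let $f_t$ be the probability that check $t$ fails. Choose a random endpoint $v$ of $\sigma$. Let $\kappa_t$ be the largest probability with which $h_t$ can be guessed from $(v_{>t},z_{\le t})$. The announcement shows that $\kappa_D\ge1-f_D-f_r$.

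Fix $t\ge1$ and condition on $(v_{>t},z_{<t})$. Then $z_t$ is uniform and independent of $m_t$. Let $\rho$ be the largest atom of the law of $m_t$, and let $\rho(z_t)\ge\rho$ be the largest atom of the law of $h_t$ given $z_t$. For fixed $z_t$, two independent copies of $m_t$ are different but have the same hash with probability at least

$$\rho(z_t)\bigl(\rho(z_t)-\rho\bigr)\ge\bigl(\rho(z_t)-\rho\bigr)^2 .$$

Two different pairs have the same hash for at most one $z_t$. Therefore $\mathbb E\rho(z_t)\le\rho+|\mathbb F|^{-1/2}$.

So $m_t$ can be guessed from $(v_{>t},z_{<t})$ with probability at least $\kappa_t-|\mathbb F|^{-1/2}$. Taking the entry of this guess indexed by $v_t$ gives

$$\kappa_{t-1}\ge\kappa_t-|\mathbb F|^{-1/2}-f_{t-1}\quad(t\ge2),\qquad \kappa_0\ge\kappa_1-|\mathbb F|^{-1/2}.$$

Thus $1-\kappa_0\le\sum_{t\ge1}f_t+\varepsilon_0/4$.

The best guess of $h_0$ is a function of the vertex. Make it a colouring by replacing any value that is not a colour. An edge is properly coloured whenever check $0$ holds and both guesses are right. For a bad graph it follows that

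$$\varepsilon_0\le f_0+2(1-\kappa_0)\le2\sum_{t\ge0}f_t+\varepsilon_0/2 .\qquad∎$$

## 4. Thin cuts

Put $Q=|\mathbb F|^4$ and $L=rQ+1$. Identify the possible values of $q_t$ with the integers in $((t-1)Q,tQ]$, and those of $o$ with those of $q_r$. Set $q_0=0$ and $q_{r+1}=L$. The intervals $[q_t,q_{t+1})$, $0\le t\le r$, then partition $\{0,\dots,L-1\}$.

We call the multiples of $Q$ *posts*. The $t$th interval contains exactly one post, namely $tQ$. An interval is *legal* for $(z,\sigma)$ if it has one of two forms:

- $[q_t,q_{t+1})$ with $t\le D$ and with messages that pass check $t$;
- $[q_r,L)$.

List all nonempty intervals of $\{0,\dots,L-1\}$ as $I_1,\dots,I_W$, with repetitions, so that $W+1$ is a power of two and $W\le2L^2$.

Let $\Omega$ be the grid with the following coordinates:

- the bits of $z$, which are fair;
- a coordinate $w$, uniform on $\{0,\dots,W\}$;
- for each edge $\sigma$, a coordinate $x_\sigma\in\{0,\dots,L-1,\infty\}$, in which each finite value has probability $p$.

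Here $p$ is the power of two with $1/4<NLp\le1/2$.

The *sheet* $(z,\sigma)$ consists of the points with coins $z$ at which $x_\sigma$ is the only finite edge coordinate. We write its points as $(w,a)$, where $a=x_\sigma$. All points of all sheets have the same mass $\mu_0$. Let $\nu$ be $\mu_0$ times the number of sheets. Then

$$\nu=\frac{Np(1-Lp)^{N-1}}{W+1}\ge\frac1{8L(W+1)}.\tag{3}$$

On every sheet, the point $(0,tQ)$ receives the *label* $t\bmod2$, and $(W,tQ)$ receives the opposite label. No other point is labelled.

Next we choose some weighted boxes, called *ties*, which a partition will pay for separating. Put $K=L+r+1$.

**(a)** On each sheet, $\{(0,a-1),(0,a)\}$ is a tie of weight $K$, for $1\le a<L$.

**(b)** The point $(0,tQ)$ of a sheet, together with the point obtained by flipping one bit of $z_{>t}$, is a tie of weight $2K$. It is shared by two sheets.

**(c)** On each sheet, for $1\le w\le W$ and $0\le a<L$, the pair $\{(w-1,a),(w,a)\}$ is a tie of weight

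$$2\cdot\mathbf 1[a\notin I_w]+\mathbf 1[a\text{ is a post}]\bigl(|I_w|+\mathbf 1[I_w\text{ is not legal}]\bigr).$$

**(d)** For each $z$, the box $\{z\}\times\{w=0\}\times\{L-1,\infty\}^N$ is a tie of weight $2K$. Its *centre* is the point at which every edge coordinate is $\infty$.

All weights are integers between $0$ and $2K$. We sort the ties into *types*: those in (a) by $a$, those in (b) by the flipped bit, and those in (c) by $w$. The ties in (d) form one type. Let $U$ be the smallest power of two that is at least $(r+1)K$ and at least $2K$ times the number of types. The numbers $L,W,K,U$ and $1/\nu$ are all $D^{O(1)}$.

**Definition 4.1.** A *marked partition* $\mathcal C$ is a partition of $\Omega$ into boxes, some of which carry a mark $0$ or $1$. A labelled point is *wrong* if its box does not carry its label as a mark. We put

$$\operatorname{cost}(\mathcal C)=\frac1\nu\Bigl(U\mu(\text{wrong points})+\frac12\sum_{\text{ties }J}\operatorname{wt}(J)\,\mu(J)\,H(\mathcal C\mid J)\Bigr),$$

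where $H(\mathcal C\mid J)$ is the entropy of $\mathcal C$ under $\mu(\cdot\mid J)$.

The cost is at least the average over the sheets of the following *charge*. A sheet is charged:

- $U$ for each wrong point;
- the weight of each separated tie (a) or (c);
- $K$ for each separated tie (b);
- $K$ if its point $(0,L-1)$ is separated from the centre.

For the two-point ties this accounting is exact, since a separated tie has mass $2\mu_0$ and entropy one. For the last item, a box that contains $(0,L-1)$ but not the centre must exclude $x_\sigma=\infty$. It therefore contains at most half of the mass of the tie (d), and the point contributes at least $\mu_0$ to $\mu(J)H(\mathcal C\mid J)$. If no tie (d) is separated, the cost equals the average charge.

**Lemma 4.1.** *For a good graph, the leaves of some grid tree can be marked so that there are no wrong points and the cost is $rK+L$. For a bad graph, every marked partition has cost at least $rK+L+\varepsilon_0/4$.*

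*Proof.* Suppose that the graph is good, and take a strategy that always passes. We build a tree along one main branch. For $t=0,\dots,D$, do the following.

1. For each edge $\sigma$ in turn, cut off the set $\{x_\sigma<q_{t+1}(\sigma,z_{\le t})\}$. In the part cut off, $x_\sigma$ ranges over $[q_t,q_{t+1})$.
2. Divide each such part into two leaves $\{w<i\}$ and $\{w\ge i\}$, where $I_i=[q_t,q_{t+1})$. Mark the first leaf with $t\bmod2$ and the second oppositely.
3. If $t<D$, read $z_{t+1}$ on the main branch, and continue separately for each value.

Finally, divide what remains in the same way, with $I_i=[o(z),L)$ and $t=r$. One cut serves all edges here, because $q_r=o(z)$.

There are no wrong points, and no tie (b) or (d) is separated. On each sheet exactly $r$ ties (a) are separated. The separated ties (c) over $[q_t,q_{t+1})$ have total weight $q_{t+1}-q_t$. So the cost is $rK+L$.

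Now take any marked partition. On a sheet without wrong points, consecutive posts of the row $w=0$ lie in different boxes, so at least $r$ ties (a) are separated. Call such a sheet *clean* if exactly $r$ of them are separated, none of its ties (b) is separated, and $(0,L-1)$ lies in the box of the centre. Every sheet that is not clean has charge at least

$$(r+1)K=rK+L+(r+1).\tag{4}$$

On a clean sheet, the row $w=0$ is divided into intervals $S_t=[q_t,q_{t+1})$ with $tQ\in S_t$. The box containing $\{0\}\times S_t$ does not contain $(W,tQ)$. Its range in $w$ is therefore $[0,w_t)$ for some $1\le w_t\le W$. All ties $\{(w_t-1,a),(w_t,a)\}$ with $a\in S_t$ are separated. Since $2|S\setminus I|+|I|=|S|+|S\triangle I|$, the charge is at least

$$rK+L+\sum_{t=0}^r\Bigl(|S_t\triangle I_{w_t}|+\mathbf 1[I_{w_t}\text{ is not legal}]\Bigr).\tag{5}$$

We extract a strategy. To define $q_{t+1}(\sigma,z_{\le t})$, take the box containing the point $(0,tQ)$ of the sheet $((z_{\le t},0,\dots,0),\sigma)$, and add one to its largest value of $x_\sigma$. To define $o(z)$, take the range $[0,i)$ of $w$ in the box of the centre, and use the left end of $I_i$. If a rule does not give a possible message, use an arbitrary one.

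On a clean sheet, the box of $(0,tQ)$ leaves every bit of $z_{>t}$ free, because no tie (b) is separated. So there the strategy produces exactly the endpoints of the intervals $S_t$. If the $t$th summand in (5) vanishes, check $t$ is passed. For $t=r$ this uses that $(0,L-1)$ and the centre share a box.

By (4) and (5), the charge of every sheet is at least $rK+L$ plus the number of checks failed on it. Averaging and applying Lemma 3.1 completes the proof. ∎

## 5. The entropy of a tree

We now replace labels and ties by an ordinary classification problem with many classes.

Each type of tie involves a particular set of cuts: the cut between $a-1$ and $a$ in all edge coordinates, one bit of $z$, one cut in $w$, or the cut between $L-1$ and $\infty$ in all edge coordinates. If all other cuts are made, each tie of that type is one of the resulting cells. Consequently, any family of ties of one type, completed by single points, is the set of leaves of a grid tree.

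For each type and each $1\le i\le2K$, take the partition formed in this way by the ties of weight at least $i$. Add copies of the partition into single points until there are $U$ partitions. Index them as $\mathcal P_u$, $u\in\{0,1\}^{\log U}$. A tie $J$ occurs in exactly $\operatorname{wt}(J)$ of them.

Let $\Xi$ be the grid of points $(\omega,b,u)$, where $\omega\in\Omega$, and $b=(b_0,b_1)$ and $u$ consist of fair bits.

**Definition 5.1.** The *class* of $(\omega,b,u)$ is the box

$$c(\omega,b,u)=\begin{cases}\mathcal P_u(\omega)\times\{b\}\times\{u\},&\text{if }b=(1,1),\\[2pt] \{\omega\}\times\{b_i=0\}\times\{0,1\}^{\log U},&\text{if }\omega\text{ has label }i\text{ and }b_i=0,\\[2pt] \{\omega\}\times\{b\}\times\{0,1\}^{\log U},&\text{otherwise.}\end{cases}$$

The classes partition $\Xi$. A tree learns which ties matter only by reading $u$. To do this without splitting classes, it must first read the two bits of $b$, in an order that depends on the label. Put

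$$H_0=H(c)+\frac{\nu}{2U}(rK+L),\qquad g=\frac{\nu\varepsilon_0}{8U}.$$

By (3), $1/g=D^{O(1)}$. Also $H_0\le H(c)+1$. Since the class determines $z$ when $b\ne(1,1)$, we have $H(c)\ge D$.

**Lemma 5.1.**

*(i) For a good graph, some grid tree refines $c$ and has entropy $H_0$.*

*(ii) For a bad graph, every grid tree satisfies $H(T)+2H(c\mid T)\ge H_0+g$.*

*(iii) For every graph, an explicit grid tree $T_0$ refines $c$ and satisfies $H(T_0)\le H(c)+1+\log U$.*

*Proof.* (i) Start with the tree $\mathcal C$ of Lemma 4.1. In a leaf marked $i$, read $b_i$ and continue as follows.

- If $b_i=0$, determine $\omega$ completely, and read $b_{1-i}$ if $\omega$ is unlabelled.
- If $b_i=1$, read $b_{1-i}$. If this bit is $0$, determine $\omega$. If it is $1$, read $u$ and follow the tree of $\mathcal P_u$.

There are no wrong points, so the only classes that are split are the ties separated by $\mathcal C$. Hence

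$$H(T)-H(c)=H(T\mid c)=\frac1{4U}\sum_J\operatorname{wt}(J)\mu(J)H(\mathcal C\mid J)=\frac{\nu}{2U}(rK+L).$$

(ii) Stop each branch of $T$ just before its first cut in $b$ or $u$, or at its leaf if there is no such cut. This gives a partition $\mathcal C$ of $\Omega$. Mark a box with $i$ if the next cut is in $b_i$, and leave the other boxes unmarked.

By (2), the points with $b=(1,1)$ contribute at least $\frac1{4U}\sum_J\operatorname{wt}(J)\mu(J)H(\mathcal C\mid J)$ to $H(T\mid c)$.

Consider a wrong point $\omega$ with label $i$ whose box is not a leaf of $T$. The next cut is in $b_{1-i}$ or in $u$. It halves the class of $\omega$ with $b_i=0$, which therefore contributes at least $\mu(\omega)/2$ to $H(T\mid c)$.

In a box that is a leaf of $T$, the bits $b$ and $u$ are unread. Given $\omega$, every class then has probability at most $1/2$. So such a box contributes at least its whole mass to $H(c\mid T)$.

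Adding these contributions, we get

$$H(T)+2H(c\mid T)=H(c)+H(T\mid c)+H(c\mid T)\ge H(c)+\frac{\nu}{2U}\operatorname{cost}(\mathcal C).$$

Now apply Lemma 4.1.

(iii) Read $b$ and $u$ first. Then follow the tree of $\mathcal P_u$ if $b=(1,1)$, and determine $\omega$ otherwise. Each class is split into at most $2U$ leaves. ∎

## 6. The number of leaves and the risk

We amplify the gap $g$ by taking $k$ independent copies of $\Xi$. Products were used to amplify gaps in tree size in [9, 19], and our multiplicative potential is in the spirit of Drucker's direct product theorem [8].

Let $Z=\log(1/\mu(\xi))$ for a random point $\xi\in\Xi$. The number $N_0$ of finite edge coordinates is binomial with mean at most $1/2$, and $Z\le O(D\log D)(1+N_0)$. So there is $M=O(D\log D)$, $M\ge4$, with

$$\mathbb E\bigl[Z^2e^{Z/M}\bigr]\le M^2.\tag{6}$$

In particular $H(c)\le M$. For a grid tree put $Z_T=\log(1/\mu(T(\xi)))$. Then $0\le Z_T\le Z$ and $\mathbb EZ_T=H(T)$. Define

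$$\theta=\frac{g}{20M^2},\qquad\gamma=\frac{\theta}{\ln2},\qquad\tau=e^{-k\theta g/10}.$$

We write $\mathbf c$ for a $k$-tuple of classes, regarded as a box in $\Xi^k$.

**Lemma 6.1.** *Let a grid tree $T$ refine $c$, and let $\lambda\ge H(T)+g/8$. Then some grid tree on $\Xi^k$ with at most $2^{k\lambda}$ leaves identifies $\mathbf c$ with probability at least $1-\tau$.*

*Proof.* Apply $T$ to the copies one after another. By (6),

$$\mathbb Ee^{\theta Z_T}\le\exp\bigl(\theta H(T)+\theta^2M^2/2\bigr).$$

Markov's inequality shows that the leaves of mass less than $2^{-k\lambda}$ have total mass at most $e^{-k\theta(g/8-g/40)}=\tau$. Delete these leaves and all subtrees left without leaves, and contract the nodes left with one child. At most $2^{k\lambda}$ leaves remain, and each contains its original box. ∎

**Lemma 6.2.** *For a bad graph, the leaves $B$ of any grid tree on $\Xi^k$ satisfy*

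$$\sum_B\mu(B)^\gamma\max_{\mathbf c}\mu(B\cap\mathbf c)\le e^{-k\theta(H_0+3g/4)}.\tag{7}$$

*Proof.* First let $k=1$. Guess the most probable class in each leaf. Let $E$ be the event that the guess is incorrect, and put $\varepsilon=\mu(E)$. By (6), $\mathbb E[Z\mathbf 1_E]\le M\sqrt\varepsilon$. Entropy is at most cross-entropy, so

$$H(c\mid T)\le H(\mathbf 1_E)+\varepsilon H(\xi\mid E)\le2\sqrt\varepsilon+\mathbb E[Z\mathbf 1_E]\le(M+2)\sqrt\varepsilon .$$

The left side of (7) equals $\mathbb E[e^{-\theta Z_T}\mathbf 1_{E^c}]$. Using $e^{-x}\le1-x+x^2/2$ and Lemma 5.1(ii), we bound it by

$$\begin{aligned}1-\varepsilon-\theta H(T)+\theta M\sqrt\varepsilon+\tfrac12\theta^2M^2&\le1-\theta(H_0+g)-\varepsilon+4\theta M\sqrt\varepsilon+\tfrac12\theta^2M^2\\&\le1-\theta(H_0+g)+5\theta^2M^2\\&=1-\theta(H_0+3g/4).\end{aligned}$$

For general $k$ and a box $B\subseteq\Xi$, let $V(B)$ be the maximum of the one-copy sum over all grid trees that partition $B$. If a cut divides $B$ into $B'$ and $B''$, then $V(B)\ge V(B')+V(B'')$.

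Give a node $B_1\times\dots\times B_k$ the value $\prod_iV(B_i)$. A cut affects one factor only, so the value of a node is at least the sum of the values of its children. The value of a leaf is at least its term in (7). Hence the sum is at most $V(\Xi)^k$. ∎

We now come to the main result. For $0<\delta<1$ write

$$\eta=\eta(s)=4^{-\lceil(\log s)^{1-\delta}\rceil}.$$

**Theorem 6.1.** *Fix $0<\delta<1$. A deterministic quasi-polynomial algorithm transforms a 3SAT formula of sufficiently large length $n$ into an integer $s$ and a decision tree $F$ on $[0,1]^d$ with dyadic cuts and values in $\{0,1\}$. They satisfy*

$$n\le s\le\exp((\log n)^{O(1)}),\qquad d,\ \ell(F)\le s^{1+o(1)}.$$

*For uniform $\mathbf X$ and $Y=F(\mathbf X)$, the following hold.*

*(i) If the formula is satisfiable, some tree with at most $s$ leaves has $\operatorname{err}(T)\le\eta$.*

*(ii) If it is not satisfiable, every tree with at most $s/\eta$ leaves has $\operatorname{err}(T)\ge\frac12-\eta$.*

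*Proof.* **The parameters.** Choose a power of two $s$ with

$$1\le\log s-k(H_0+g/8)\le3 .$$

This is possible in quasi-polynomial time, since $H(c)$ differs from the entropy of $\Xi$ by an explicit sum over the ties and labelled points.

We have $\log(1/\eta)=O(k^{1-\delta}M)$, while $M$, $1/g$ and $1/\theta$ are $D^{O(1)}$. So we can take $k=D^{C}$, with $C$ depending only on $\delta$, such that

$$2\log(1/\eta)+3\le k\theta g/10 .$$

It follows that

$$\tau\le\eta/2,\qquad\log(s/\eta^2)\le k(H_0+g/4).\tag{8}$$

**The target.** Apply Lemma 6.1 to $T_0$, with an integer $\lambda$ between $H(c)+2+\log U$ and $H(c)+4+\log U$. Let $\hat{\mathbf c}$ be the guess made by the resulting tree. For each value $\mathbf c$ of this guess, introduce a new fair bit $y_{\mathbf c}$. The tree $F$ computes $\hat{\mathbf c}$, reads $y_{\hat{\mathbf c}}$ and returns it. Realize the whole grid in a cube.

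Since $H(c)\ge D$ and $\log U=O(\log D)$, we have $2^{k\lambda}=s^{1+o(1)}$. This gives the bounds on $\ell(F)$ and $d$. To construct $F$ it is enough to explore the nodes of mass at least $2^{-k\lambda}$. There are at most $2^{k\lambda}$ of them at each depth, and the depth is at most $k2^{O(D)}$. Thus the construction takes quasi-polynomial time.

**The satisfiable case.** Apply Lemma 6.1 to the tree of Lemma 5.1(i), with $\lambda=H_0+g/8$. This gives at most $s/2$ leaves. In each of them, read the bit belonging to the guessed tuple, if that bit exists. The result agrees with $F$ whenever both trees identify $\mathbf c$ correctly. Its error is at most $2\tau\le\eta$.

**The unsatisfiable case.** Let $\ell(T)\le s/\eta$. By Lemma 2.1 we may assume that $T$ is a grid tree. We have

$$1-2\operatorname{err}(T)=\sum_B\bigl|\mathbb E[(-1)^Y\mathbf 1_B]\bigr|.$$

Write a leaf as $B=B'\times B''$, where $B'\subseteq\Xi^k$ and $B''$ fixes $j$ of the bits $y_{\mathbf c}$. Points for which $y_{\hat{\mathbf c}}$ is not fixed contribute zero. Hence

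$$\bigl|\mathbb E[(-1)^Y\mathbf 1_B]\bigr|\le\mu(B\cap\{\hat{\mathbf c}\text{ is incorrect}\})+j\,2^{-j}\max_{\mathbf c}\mu(B'\cap\mathbf c).\tag{9}$$

Fixing all the bits $y_{\mathbf c}$ turns $T$ into a grid tree on $\Xi^k$. Averaging (7) over these bits gives

$$\sum_B2^{-j}\mu(B')^\gamma\max_{\mathbf c}\mu(B'\cap\mathbf c)\le e^{-k\theta(H_0+3g/4)}.\tag{10}$$

The leaves of mass less than $\eta^2/s$ have total mass at most $\eta$. Every other leaf has $j\le\log(s/\eta^2)\le3\log s$. By (8), it also has

$$\mu(B')^\gamma\ge(\eta^2/s)^\gamma\ge e^{-k\theta(H_0+g/4)} .$$

Combining this with (9) and (10), we obtain for large $n$

$$1-2\operatorname{err}(T)\le\eta+\tau+3e^{-k\theta g/2}\log s=\eta+\tau+3\tau^5\log s\le2\eta .\qquad∎$$

**Corollary 6.1.** *Assume (A), and fix $0<\delta<1$, $0<\varepsilon<1$ and $\varphi$. No randomized quasi-polynomial algorithm, given $F$, solves either of the following tasks on all inputs with probability at least $1/2$.*

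*(i) Given $s$ such that some tree with at most $s$ leaves has error at most $\eta$, find a tree with at most $s/\eta$ leaves and error less than $\frac12-\eta$.*

*(ii) Given $\alpha$, find a tree $T$ with $R_\alpha(T)\le\inf R_\alpha+1-\varepsilon$.*

*Proof.* Apply the algorithm to the output of Theorem 6.1. The error of a proposed tree can be computed exactly in polynomial time, by intersecting its leaves with those of $F$. A tree as in (i) therefore certifies that the formula is satisfiable.

For (ii), take $\alpha=\sqrt\eta/s$. In the satisfiable case (1) gives $\inf R_\alpha\le\varphi(\eta)+\sqrt\eta=o(1)$. The tree returned then has $R_\alpha(T)\le1-\varepsilon/2$. So it has at most $s/\sqrt\eta$ leaves and error at most $\frac12-\varepsilon/4$, and it is again a certificate. ∎

The tree with one leaf is always within $1$ of $\inf R_\alpha$, so the constant in (ii) cannot be improved. From $F$ one can generate samples, evaluate the target and compute the risk of any box. The corollary therefore covers algorithms with any of these kinds of access.

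## 7. Stochastic search

The search in [14] proposes a cut by choosing a predictor uniformly and a threshold from its marginal distribution. Take as reference measure the counting measure on tree shapes, with such an independent choice at every inner node. Consider the density

$$\pi_{\alpha,\beta}(T)\propto\exp\{-\beta R(T)-\alpha\ell(T)\}.$$

There are at most $4^\ell$ shapes with $\ell$ leaves, so it can be normalized for $\alpha>\ln4$. The target in [14] has $\beta=1$. As $0\le R\le1$, the risk then changes the density by at most a factor $e$. To concentrate on large trees of small risk, one must increase $\beta$.

**Theorem 7.1.** *Assume (A), and fix $\varphi$ and $\alpha>\ln4$. For the instances of Theorem 6.1, put $\beta=s/\sqrt\eta=s^{1+o(1)}$, and round all thresholds to multiples of $s^{-3}$. No randomized quasi-polynomial algorithm samples the rounded distribution $\pi_{\alpha,\beta}$ within total variation distance $1/2$ on all these instances.*

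*Proof.* Suppose that the formula is satisfiable, and take the tree of Theorem 6.1(i). Let each threshold vary in an interval of length $\eta/s$ that contains it. At most $\eta$ of the mass changes its leaf, so by (1) all these trees have risk at most $\varphi(2\eta)$. Their reference measure is at least $(\eta/(sd))^s$. The normalizing constant is thus at least

$$\exp\{-\beta\varphi(2\eta)-\alpha s-s\ln(sd/\eta)\}=e^{-o(\beta)} .$$

The trees with $R>1/2$ have total weight $O(e^{-\beta/2})$. Those with $\ell>\beta$ have total weight $O(e^{-(\alpha-\ln4)\beta})$. So with probability $1-o(1)$ a sampled tree has at most $\beta\le s/\eta$ leaves and error at most $1/4$. Rounding adds at most $\beta s^{-3}=o(1)$ to the error.

An approximate sampler would therefore give a certificate of satisfiability with probability at least $1/2-o(1)$. This contradicts (A). ∎

In particular, under (A), no Markov chain whose starting state and steps can be generated in quasi-polynomial time has quasi-polynomial mixing time on all these targets. This does not depend on the moves used, and it includes tempered and non-reversible chains.

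## 8. Discussion

Independent fair bits make the search for a nearly optimal tree quasi-polynomial. Under (A), independent continuous predictors do not, even when the target is known and almost noiseless. A general quasi-polynomial bound on the mixing time of a tree search must therefore rest on further restrictions, for example on the dimension, the target, or the balance of the cuts.

Theorem 6.1 is a worst-case result in high dimension, and it leaves three questions open.

- The reduction is quasi-polynomial, so it does not prove NP-hardness in the strict sense.
- The good tree has error at most $\eta$, not zero. We do not know whether the problem stays hard when the target is exactly a tree with $s$ leaves.
- The permitted excess in size is $s^{o(1)}$. We do not know whether a good tree of polynomial size can be found from a sample in quasi-polynomial time.
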